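\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{theorem}
\theoremheaderfont{\bf}
\theorembodyfont{\sl}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
{\theorembodyfont{\rm} \newtheorem{defi}[theo]{Definition}}
{\theorembodyfont{\rm} \newtheorem{exa}[theo]{Example}}

\newcommand{\F}{{\mathbb F}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\SSS}{{\mathcal S}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\hs}{\hat{s}}
\newcommand{\hu}{\hat{u}}
\newcommand{\inner}[1]{\langle{#1}\rangle}

\begin{document}

\title{Irreducibility of tail-biting trellises for all linear codes and all interval lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A necessary and sufficient criterion is given for a linear tail-biting trellis of length~$n$ to be irreducible on intervals of length~$t$, for every $2\leq t\leq n$ and every linear code.
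Earlier characterizations assumed that there are no short codewords.
The criterion involves the spans of the generators of the trellis and its dual, and certain minors of one matrix.
The minors are not needed for $t\leq3$, but are needed in general, and for $t=n$ the problem is coNP-complete.
The case $t=2$ is extended to normal graphs without loops and without trivial state spaces.
\end{abstract}

\section{Introduction}\label{S-Intro}
On a cycle-free graph, local trimming and merging turn any realization of a linear code into the unique minimal one~\cite{FG13}.
On a single cycle a code may have many minimal realizations~\cite{KV03,CB15}, and it is harder to tell when local changes have been exhausted.

Gluesing-Luerssen and Forney~\cite[Thm.~IV.4]{GF12} settled this question for changes of two adjacent trellis sections, provided that neither the code nor its dual has a nonzero word supported on two adjacent positions.
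In~\cite{GF13} they extended the result to $t$ adjacent sections, for $t$ below the minimum span length.
In that range, irreducibility is equivalent to observability and controllability of the complementary fragment.
For longer intervals they gave reduction procedures and an example, and described the problem as largely open.

This note solves that problem.
Theorem~\ref{T-Main} characterizes irreducibility for all $t\geq2$, with no assumption on the code.
There are exactly two obstructions beyond the known trimness and observability conditions.
The first is a pair of a primal and a dual generator whose spans cover the time axis in a suitable way.
The second is a cover by several primal and dual generators together with a nonvanishing determinant.
It cannot occur in the range treated in~\cite{GF12,GF13}.

Section~\ref{S-Minors} shows when the second obstruction can be ignored and how hard it is to detect.
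Section~\ref{S-Graphs} takes up the question, raised in~\cite{GF12}, of whether the characterization for $t=2$ extends to other graphs.

\medskip
We use the following notation.
Let $\F$ be a finite field, $n\geq2$, and let $\CC\subseteq\prod_{i\in\Z_n}\A_i$ be a linear code of dimension~$k$, where the $\A_i$ are finite-dimensional spaces.
A \emph{trellis}~$T$ consists of a finite-dimensional state space~$\SSS_i$ for each \emph{time} $i\in\Z_n$ and a subspace $\CC_i\subseteq\SSS_i\times\A_i\times\SSS_{i+1}$ of \emph{branches} for each \emph{section}~$i$.
A \emph{trajectory} is a pair $(a,s)$ with $(s_i,a_i,s_{i+1})\in\CC_i$ for all~$i$, and $T$ \emph{realizes} the code of all~$a$ that occur in trajectories.
The trellis is \emph{observable} if $a$ determines~$s$.
It is \emph{state-trim} (\emph{branch-trim}) if trajectories pass through all states (branches), and \emph{proper} if it has no nonzero branch of the form $(s,0,0)$ or $(0,0,s)$.
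Trellises are \emph{isomorphic} if they agree up to isomorphisms of the state spaces.

An \emph{arc} is a set of cyclically consecutive times, possibly empty, but different from~$\Z_n$.
A \emph{zero path} on a nonempty arc~$\alpha$ is a family of states $(u_i)_{i\in\alpha}$ such that $(u_i,0,u_{i+1})\in\CC_i$ whenever $i,i+1\in\alpha$.

Let $I=\{j,\ldots,j+t-1\}$ be an interval of $t$ sections, $2\leq t\leq n$.
The times $j+1,\ldots,j+t-1$ are called \emph{interior}.
The arc of the remaining times is denoted by~$J$.

\begin{defi}[{\cite[Def.~2.1]{GF13}}]\label{D-Red}
An \emph{$I$-reduction} of~$T$ is a trellis~$T'$ for the same code that has the same state spaces on~$J$, the same sections outside~$I$, and $\dim\SSS'_i\leq\dim\SSS_i$ for all interior~$i$.
It is \emph{conservative} if also $\dim\CC'_i\leq\dim\CC_i$ for all~$i$.
We call $T$ \emph{$I$-irreducible} if all its $I$-reductions are isomorphic to~$T$, and \emph{$t$-irreducible} if this holds for all intervals of length~$t$.
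\end{defi}

The local reductions of~\cite{GF12} are the conservative reductions with $t=2$.

\section{Duality}\label{S-Duality}
The \emph{dual trellis}~$T^\circ$ has the dual spaces $\hat\SSS_i,\hat\A_i$.
Its branches in section~$i$ are the triples $(\hs_i,b_i,\hs_{i+1})$ such that
\begin{equation}\label{e-dual}
 \inner{s_{i+1},\hs_{i+1}}=\inner{s_i,\hs_i}+\inner{a_i,b_i}
\end{equation}
for all $(s_i,a_i,s_{i+1})\in\CC_i$.
If $T$ realizes~$\CC$, then $T^\circ$ realizes~$\CC^\perp$, see~\cite{Fo01}.
The trellis~$T$ is \emph{controllable} if $T^\circ$ is observable.

We call $T$ \emph{regular} if both $T$ and~$T^\circ$ are state-trim, branch-trim and observable.
By~\eqref{e-dual}, a regular trellis is proper.

A \emph{lifting} for~$T$ consists of linear maps $s_i:\CC\to\SSS_i$ and $\hs_i:\CC^\perp\to\hat\SSS_i$ such that $(c,s(c))$ and $(b,\hs(b))$ are trajectories of $T$ and~$T^\circ$ for all $c\in\CC$ and $b\in\CC^\perp$.
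By duality, $T$ realizes~$\CC$ if and only if it has a lifting.
The \emph{forms} of a lifting are $\beta_i(c,b)=\inner{s_i(c),\hs_i(b)}$.
They satisfy
\begin{equation}\label{e-flow}
 \beta_{i+1}(c,b)=\beta_i(c,b)+\inner{c_i,b_i}.
\end{equation}
Hence, given liftings for two trellises $T,T'$ of~$\CC$, the difference $\Delta=\beta'_i-\beta_i$ does not depend on~$i$.
We call it the \emph{displacement} of~$T'$ relative to~$T$.
The matrices of the~$\beta_i$ are the state matrices in the tail-biting BCJR construction of Nori and Shankar~\cite{NS06}, see also~\cite{GW11,Du15}, and $\Delta$ is a change of their displacement matrix.

\begin{lemma}\label{L-Iso}
Let $T$ be regular, and let $T'$ realize the same code with $\dim\SSS'_i\leq\dim\SSS_i$ for all~$i$.
Fix any lifting for~$T'$.
Then $T'$ is isomorphic to~$T$ if and only if $\Delta=0$.
\end{lemma}
\begin{IEEEproof}
A regular trellis has a unique lifting, so an isomorphism preserves the forms.
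Conversely, let $\beta'_i=\beta_i$ for all~$i$.
The maps $s_i,\hs_i$ are onto, so $\beta_i$ has rank $\dim\SSS_i\geq\dim\SSS'_i$.
Thus $s'_i,\hs'_i$ are onto as well, and both $\ker s_i$ and $\ker s'_i$ equal the left kernel of~$\beta_i$.
We may therefore identify $\SSS'_i$ with~$\SSS_i$ so that $s'_i=s_i$, and then $\hs'_i=\hs_i$.
Branch-trimness of~$T$ gives $\CC_i\subseteq\CC'_i$, and that of~$T^\circ$ gives $\CC'_i\subseteq\CC_i$.
\end{IEEEproof}

\medskip
All our reductions will be built as follows.

\begin{lemma}\label{L-Glue}
Let $T$ have a lifting with forms~$\beta_i$, and let $\Delta$ be a bilinear form on $\CC\times\CC^\perp$.
Suppose we are given spaces~$\SSS'_i$, with $\SSS'_i=\SSS_i$ on~$J$, and linear maps $s'_i:\CC\to\SSS'_i$, $\hs'_i:\CC^\perp\to\hat\SSS'_i$ with forms $\beta_i+\Delta$.
Suppose that these maps satisfy the constraints of $T$ and~$T^\circ$ in the sections outside~$I$.
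Keep those sections, and for $i\in I$ put
\[
 \CC'_i=\{(s'_i(c),c_i,s'_{i+1}(c))\mid c\in\CC\}.
\]
Then the resulting trellis realizes~$\CC$.
\end{lemma}
\begin{IEEEproof}
The forms $\beta_i+\Delta$ satisfy~\eqref{e-flow}.
So for $i\in I$ the triple $(\hs'_i(b),b_i,\hs'_{i+1}(b))$ is a dual branch, and $(s',\hs')$ is a lifting.
\end{IEEEproof}

\medskip
Now let $T$ be regular.
The \emph{span} of $c\in\CC$ is $\sigma_c=\{i\mid s_i(c)\neq0\}$.
We use the factorization theorem of Koetter and Vardy~\cite{KV02} in the following form (see \cite[Sec.~III]{Fo15} for arbitrary symbol spaces and for the role of controllability).
\emph{There is a basis~$G$ of~$\CC$ such that every $\sigma_g$, $g\in G$, is an arc, and for each~$i$ the states $s_i(g)$ with $i\in\sigma_g$ form a basis of~$\SSS_i$.}

Fix such a basis~$G$, and a basis~$H$ of~$\CC^\perp$ with the same properties for~$T^\circ$.
We call their members \emph{generators}, treat $G$ and~$H$ as disjoint index sets, and write $c=\sum_g c^g g$ and $b=\sum_h b^h h$.
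For $i\in\sigma_h$ and $i\in\sigma_g$, respectively, define $u_{h,i}\in\SSS_i$ and $\hu_{g,i}\in\hat\SSS_i$ by
\[
 \inner{u_{h,i},\hs_i(b)}=b^h,\qquad \inner{s_i(c),\hu_{g,i}}=c^g .
\]
These are the bases dual to $(\hs_i(h))_h$ and $(s_i(g))_g$.

\begin{lemma}\label{L-Zero}
Let $\alpha$ be a nonempty arc.
The families $(u_{h,i})_{i\in\alpha}$ with $\alpha\subseteq\sigma_h$ form a basis of the zero paths of~$T$ on~$\alpha$.
The same holds for the $\hu_{g,i}$ and~$T^\circ$.
If $\alpha\subseteq\sigma_g\cap\sigma_h$, then $\inner{u_{h,i},\hu_{g,i}}$ is constant on~$\alpha$.
\end{lemma}
\begin{IEEEproof}
Since $T^\circ$ is branch-trim, $(u_i,0,u_{i+1})\in\CC_i$ if and only if $\inner{u_i,\hs_i(b)}=\inner{u_{i+1},\hs_{i+1}(b)}$ for all $b\in\CC^\perp$.
So zero paths on~$\alpha$ correspond to functionals on~$\CC^\perp$ that factor through every $\hs_i$, $i\in\alpha$.
These are the combinations of the functionals $b\mapsto b^h$ with $\alpha\subseteq\sigma_h$.
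The second statement is dual, and the third follows from~\eqref{e-dual}.
\end{IEEEproof}

\section{Necessary Criteria for Irreducibility}\label{S-Nec}
The first criterion is known.

\begin{theo}[\cite{GF12}]\label{T-Reg}
A trellis that is not regular has a nonisomorphic conservative reduction on some interval of length~$2$.
\end{theo}

Indeed, by \cite[Thms.~III.1 and~III.3]{GF12}, a trellis without such a reduction is state-trim, proper, observable and controllable, and both it and its dual are branch-trim.
Properness means that every dual state lies on a dual branch \cite[Thm.~II.1]{GF12}, so the dual is state-trim too.

From now on $T$ is regular and $I$ is fixed.
Partition~$\Z_n$ into $t$ cyclically ordered \emph{blocks}: the arc~$J$, and the singletons $\{i\}$ for interior~$i$.
A generator \emph{occupies} a block~$p$ if its span contains all of~$p$.
Let $G_p\subseteq G$ and $H_p\subseteq H$ be the sets of generators that occupy~$p$.
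The blocks occupied by a generator are cyclically consecutive, and no generator occupies all blocks.

\begin{defi}\label{D-Cover}
A \emph{cover of order $m\geq1$} is a pair $(D,E)$ with $D\subseteq G$, $E\subseteq H$ and $|D|=|E|=m$ such that
\begin{equation}\label{e-cover}
 |D\cap G_p|+|E\cap H_p|\geq m\quad\text{for all blocks } p .
\end{equation}
\end{defi}

The next result is a variant of the reductions in~\cite{GF12,GF13} that first close up a zero path and then trim.

\begin{prop}\label{P-One}
If there is a cover of order~$1$, then $T$ has a nonisomorphic conservative $I$-reduction.
\end{prop}
\begin{IEEEproof}
Let the cover consist of $g$ and~$h$, and let $\alpha$ be the union of the blocks occupied by~$h$.
All times outside~$\alpha$ lie in~$\sigma_g$.
Keep the state spaces and put
\begin{align*}
 s'_i(c)&=s_i(c)+c^gu_{h,i},& \hs'_i&=\hs_i &&(i\in\alpha),\\
 \hs'_i(b)&=\hs_i(b)+b^h\hu_{g,i},& s'_i&=s_i &&(i\notin\alpha).
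\end{align*}
At all times the forms are $\beta_i+\Delta$ with $\Delta(c,b)=c^gb^h$.
The arc~$J$ is contained in~$\alpha$ or disjoint from it, so on~$J$ we have only added a zero path of $T$ or of~$T^\circ$.
Lemma~\ref{L-Glue} yields an $I$-reduction, and it is nonisomorphic by Lemma~\ref{L-Iso}.

If $i,i+1\in\alpha$, then $\CC'_i\subseteq\CC_i$.
Otherwise $i$ or $i+1$ lies in~$\sigma_g$.
Then $c^g$ is a linear function of the branch $(s_i(c),c_i,s_{i+1}(c))$, so $\CC'_i$ is a linear image of~$\CC_i$.
Thus the reduction is conservative.
\end{IEEEproof}

\medskip
To go further we determine all displacements of $I$-reductions.
For a block~$p$ let $M_p$ be the $H_p\times G_p$ matrix with entries
\[
 M_p(h,g)=\inner{u_{h,i},\hu_{g,i}},\quad i\in p .
\]
By Lemma~\ref{L-Zero} the choice of~$i$ does not matter.
Identify $c\in\CC$ with the row vector $(c^g)\in\F^G$, and a bilinear form~$\Delta$ with the $G\times H$ matrix $(\Delta(g,h))$.
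Let $N_p(\Delta)$ be the space of all $c\in\CC$ such that
\begin{equation}\label{e-N}
 (c\Delta)|_{H\setminus H_p}=0,\qquad c|_{G_p}+(c\Delta)|_{H_p}M_p=0 .
\end{equation}

\begin{prop}\label{P-Adm}
A form~$\Delta$ is the displacement of some $I$-reduction of~$T$, with some lifting, if and only if
\begin{equation}\label{e-adm}
 \dim N_p(\Delta)\geq k-|G_p|\quad\text{for all blocks } p .
\end{equation}
\end{prop}
\begin{IEEEproof}
Let first $p=\{i\}$ with $i$ interior.
The matrix of~$\beta_i$ vanishes outside $G_p\times H_p$.
Its $G_p\times H_p$ part is the inverse of~$M_p$, because $s_i(g)=\sum_{h\in H_p}\beta_i(g,h)u_{h,i}$.
Hence $N_p(\Delta)$ is the left kernel of $\beta_i+\Delta$, and \eqref{e-adm} says that $\beta_i+\Delta$ has rank at most $\dim\SSS_i$.
This holds if and only if $\beta_i+\Delta=\inner{s'_i(\cdot),\hs'_i(\cdot)}$ for maps into some space of dimension at most $\dim\SSS_i$ and its dual.

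Now consider~$J$.
By Lemma~\ref{L-Zero}, the linear maps $s'_i,\hs'_i$, $i\in J$, that satisfy the constraints of $T$ and~$T^\circ$ outside~$I$ are exactly those of the form
\begin{align*}
 s'_i(c)&=s_i(c)+\textstyle\sum_{h\in H_J}\Phi(c)_h\,u_{h,i},\\
 \hs'_i(b)&=\hs_i(b)+\textstyle\sum_{g\in G_J}\Psi(b)_g\,\hu_{g,i},
\end{align*}
with linear $\Phi:\CC\to\F^{H_J}$ and $\Psi:\CC^\perp\to\F^{G_J}$.
Put $L(c)=c|_{G_J}+\Phi(c)M_J$.
The forms of these maps are $\beta_i+\Delta$ if and only if
\begin{equation}\label{e-J}
 \Delta(c,b)=\sum_{h\in H_J}\Phi(c)_h\,b^h+\sum_{g\in G_J}L(c)_g\Psi(b)_g .
\end{equation}
In view of Lemma~\ref{L-Glue}, it remains to show that \eqref{e-J} has a solution $\Phi,\Psi$ if and only if \eqref{e-adm} holds for $p=J$.

If \eqref{e-J} holds, then $\ker L\subseteq N_J(\Delta)$, and $\ker L$ has dimension at least $k-|G_J|$.

Conversely, let $\CC=N_J(\Delta)\oplus X$ with $\dim X\leq|G_J|$, and let $R$ be the row space of~$M_J$.
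The map $\CC\to\F^{G_J}/R$, $c\mapsto c|_{G_J}+R$, is onto and vanishes on $N_J(\Delta)$.
So its restriction to~$X$ is onto, with a kernel of dimension at most $\dim R$.
It therefore lifts to an injective map $X\to\F^{G_J}$.
This lift differs from $c\mapsto c|_{G_J}$ by a map into~$R$, so we can define $\Phi$ on~$X$ in such a way that $L$ is injective on~$X$.
On $N_J(\Delta)$ put $\Phi(c)=(c\Delta)|_{H_J}$.
By~\eqref{e-N}, $\ker L=N_J(\Delta)$, and the form $\Delta(c,b)-\sum_h\Phi(c)_hb^h$ vanishes for $c\in\ker L$.
Hence this form factors through~$L$, which provides~$\Psi$.
\end{IEEEproof}

\medskip
Suppose that there is no cover of order~$1$, and let $g\in G$, $h\in H$.
Some block is occupied by neither of them.
So the blocks occupied by both are consecutive, and their union is an arc in $\sigma_g\cap\sigma_h$.
By Lemma~\ref{L-Zero}, $M_p(h,g)$ is the same for all these blocks.
Denote this value by $M(h,g)$, and put $M(h,g)=0$ if there is no such block.
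We obtain an $H\times G$ matrix~$M$, the \emph{pairing matrix} for~$I$, which has every~$M_p$ as a submatrix.
We write $M[E,D]$ for its submatrix with rows~$E$ and columns~$D$.

\begin{prop}\label{P-Many}
Suppose there is no cover of order~$1$.
If $(D,E)$ is a cover with $\det M[E,D]\neq0$, then $T$ has a nonisomorphic $I$-reduction.
\end{prop}
\begin{IEEEproof}
Let $x_h\in\CC$ be row~$h$ of~$M$.
Since $M[E,D]$ is nonsingular, $G\setminus D$ and the $x_h$, $h\in E$, together form a basis of~$\CC$.
Define $\Delta\neq0$ by $g\Delta=0$ for $g\in G\setminus D$ and $x_h\Delta=-\varepsilon_h$ for $h\in E$, where $\varepsilon_h\in\F^H$ is the unit vector at~$h$.
By~\eqref{e-N}, $N_p(\Delta)$ contains all $g\in G\setminus(D\cup G_p)$ and all $x_h$ with $h\in E\cap H_p$.
With $m=|D|$ this gives
\[
 \dim N_p(\Delta)\geq k-|G_p|-m+|D\cap G_p|+|E\cap H_p| .
\]
So \eqref{e-cover} implies \eqref{e-adm}, and Proposition~\ref{P-Adm} and Lemma~\ref{L-Iso} apply.
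\end{IEEEproof}

\medskip
The proof is constructive.
At an interior time, the state dimension can be lowered by the amount by which the left side of~\eqref{e-cover} exceeds~$m$.
The exchange of $D$ for the~$x_h$ is modeled on the choice among characteristic generators in~\cite{KV03}.

\section{Sufficiency of the Criteria}\label{S-Suff}
We now show that there are no further obstructions.

\begin{theo}\label{T-Main}
Let $T$ be a regular trellis of length~$n$ for an arbitrary linear code, and let $I$ be an interval of length $t$, $2\leq t\leq n$.
Then $T$ is $I$-irreducible if and only if
\begin{itemize}
\item[(a)] there is no cover of order~$1$, and
\item[(b)] $\det M[E,D]=0$ for every cover $(D,E)$ of order $m\geq2$.
\end{itemize}
An arbitrary trellis is $t$-irreducible if and only if it is regular and satisfies (a) and~(b) for all intervals of length~$t$.
\end{theo}
\begin{IEEEproof}
Necessity is Theorem~\ref{T-Reg} and Propositions~\ref{P-One} and~\ref{P-Many}.

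Assume (a) and~(b), and suppose that $T$ has a nonisomorphic $I$-reduction.
Its displacement~$\Delta$ is nonzero by Lemma~\ref{L-Iso} and satisfies~\eqref{e-adm}.
With the $k\times k$ identity matrix~$1_k$, put
\[
 Y=\begin{pmatrix}1_k+\Delta M&\Delta\end{pmatrix},\qquad
 Z=\begin{pmatrix}1_k\\-M\end{pmatrix}.
\]
The columns of~$Y$ and the rows of~$Z$ are indexed by $G\cup H$, and $YZ=1_k$.
Every $k$-subset of $G\cup H$ has the form $B=(G\setminus D)\cup E$ with $D\subseteq G$, $E\subseteq H$ and $|D|=|E|=m\geq0$.

We claim that if $m\geq1$ and the columns of~$Y$ in~$B$ are independent, then $(D,E)$ is a cover.
Indeed, the map $c\mapsto(cY)|_B$ is injective.
For $c\in N_p(\Delta)$, the vector $cY$ vanishes on~$G_p$ and on $H\setminus H_p$ by~\eqref{e-N}.
Therefore
\[
 k-|G_p|\leq\dim N_p(\Delta)\leq|G\setminus(D\cup G_p)|+|E\cap H_p| .
\]
Since $|G\setminus(D\cup G_p)|=k-|G_p|-m+|D\cap G_p|$, this is~\eqref{e-cover}.

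By the Cauchy--Binet formula for $\det(YZ)=1$, there is a set~$B$ for which the minors of both $Y$ and~$Z$ are nonzero.
If $B\neq G$, then $(D,E)$ is a cover by the claim, and the minor of~$Z$ is $\pm\det M[E,D]$.
This contradicts (a) or~(b).

So $B=G$, and the columns of~$Y$ indexed by~$G$ form a basis.
Since $\Delta\neq0$, some column $h\in H$ of~$Y$ is nonzero.
Exchanging it for a suitable column $g\in G$ gives another basis.
By the claim, $g$ and~$h$ form a cover of order~$1$, which contradicts~(a).
\end{IEEEproof}

\medskip
The criterion is symmetric in $T$ and~$T^\circ$.
Moreover, (a) can be stated without generators.
By Lemma~\ref{L-Zero}, it fails for some interval of length~$t$ if and only if $\Z_n$ splits into two nonempty arcs, one of them with fewer than $t$ times, such that $T$ has a nontrivial zero path on one arc and $T^\circ$ on the other.

\section{The Role of the Minors}\label{S-Minors}
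Covers of higher order are strongly restricted by~(a).

\begin{lemma}\label{L-Round}
Assume (a), and let $(D,E)$ be a cover.
Then every block is occupied by a member of~$D$ and by a member of~$E$.
\end{lemma}
\begin{IEEEproof}
By symmetry, suppose that no member of~$E$ occupies~$p$.
Then all members of~$D$ do.
Remove~$p$, so that the other blocks form a line.
Each $g\in D$ misses a nonempty interval~$\gamma$ of this line, and each $h\in E$ occupies an interval~$\eta$.
By~\eqref{e-cover}, every block lies in at least as many of the $m$ intervals~$\eta$ as of the $m$ intervals~$\gamma$.

We show by induction on~$m$ that this forces some~$\gamma$ to lie in some~$\eta$, contrary to~(a).
This is clear for $m=1$.
For $m>1$ take a~$\gamma$ with leftmost left end and an~$\eta$ containing that end.
If $\gamma\not\subseteq\eta$, then $\eta$ ends inside~$\gamma$.
Deleting both intervals then preserves the counting condition, and induction applies.
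\end{IEEEproof}

\begin{theo}\label{T-Short}
Let $T$ be regular.
Suppose that $t\leq3$, or that at least one of $\CC$, $\CC^\perp$ has no nonzero word supported in~$I$.
Then the following are equivalent: $T$ is $I$-irreducible; all conservative $I$-reductions are isomorphic to~$T$; condition~(a) holds.
\end{theo}
\begin{IEEEproof}
By Proposition~\ref{P-One} and Theorem~\ref{T-Main}, it suffices to show that under~(a) there is no cover at all.
So assume~(a), and let $(D,E)$ be a cover of order~$m$.

If a member of~$D$ missed only one block, then by Lemma~\ref{L-Round} it would form a cover of order~$1$ with a member of~$E$.
So each member of~$D$, and likewise of~$E$, occupies at most $t-2$ blocks.
Summing~\eqref{e-cover} gives $tm\leq2m(t-2)$, that is, $t\geq4$.

Next, Lemma~\ref{L-Round} provides some $h\in H_J$.
By~(a), $\sigma_g\cup\sigma_h\neq\Z_n$ for all $g\in G$, so $\sigma_g\cap\sigma_h$ is an arc.
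Let $c^g$ be the value of $\inner{u_{h,i},\hu_{g,i}}$ on this arc, or $0$ if it is empty.
This defines $c\in\CC$ with $s_i(c)=u_{h,i}\neq0$ for all $i\in\sigma_h$.
For a section $i\notin I$, both $(u_{h,i},c_i,u_{h,i+1})$ and $(u_{h,i},0,u_{h,i+1})$ are branches, hence so is $(0,c_i,0)$.
Thus the word~$c'$ that agrees with~$c$ outside~$I$ and vanishes on~$I$ is a codeword with all states zero.
Then $c-c'$ is a nonzero codeword supported in~$I$.
By symmetry $\CC^\perp$ contains such a word too.
Together with $t\geq4$, this contradicts the hypothesis.
\end{IEEEproof}

\medskip
The last argument uses only (a) and $H_J\neq\emptyset$.
So if neither $\CC$ nor~$\CC^\perp$ has a nonzero word supported in~$I$, then (a) is equivalent to $G_J=H_J=\emptyset$.
This says that $T$ and~$T^\circ$ have no nontrivial zero path on~$J$, which is the criterion of~\cite{GF12,GF13}.

For $t=2$ we obtain \cite[Thm.~IV.4]{GF12} in a form valid for all codes.

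\begin{cor}\label{C-Two}
A trellis is locally irreducible in the sense of~\cite{GF12} if and only if it is regular and, for every~$i$ with $\SSS_i\neq0$, neither $T$ nor~$T^\circ$ has a nontrivial zero path on $\Z_n\setminus\{i\}$.
\end{cor}
\begin{IEEEproof}
Use Theorems~\ref{T-Reg} and~\ref{T-Short}.
The blocks are $\{i\}$ and $J=\Z_n\setminus\{i\}$.
If $\SSS_i=0$, no generator occupies $\{i\}$, and (a) holds.
Otherwise $\{i\}$ is occupied by members of both $G$ and~$H$, and (a) means $G_J=H_J=\emptyset$.
\end{IEEEproof}

\medskip
The exemption of trivial state spaces is needed.
The minimal conventional trellis of $\inner{110\ldots0}$ with $\SSS_1=0$ is locally irreducible, although it has a nontrivial zero path on $\Z_n\setminus\{1\}$.
The next example shows that the bound $t\leq3$ in Theorem~\ref{T-Short} is sharp.

\begin{exa}\label{E-Tetra}
Let $\F=\F_3$ and $n\geq4$.
Take $\SSS_i=\A_i=\F$ for all~$i$ and, with $x,y$ ranging over~$\F$,
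\begin{align*}
 \CC_0&=\{(y,x+y,x)\},&\CC_1&=\{(x,x,x)\},\\
 \CC_2&=\{(x,x+2y,y)\},&\CC_3&=\{(y,2y,y)\},
\end{align*}
and $\CC_i=\{(y,0,y)\}$ for $4\leq i<n$.
This is a regular trellis for the tetracode padded with zeros.
Omitting the padding, the generators and their nonzero states are
\[
\begin{array}{c|c|c}
 \text{generator}&\text{span}&\text{states}\\\hline
 g_1=1110&\{1,2\}&1,1\\
 g_2=1022&\{3,\ldots,n\}&1,\ldots,1\\
 h_1=0212&\{2,3\}&2,2\\
 h_2=1201&\{4,\ldots,n,1\}&2,\ldots,2,1
\end{array}
\]
The remaining members of~$H$ are unit vectors with empty span.
No primal and dual span together cover~$\Z_n$.
So (a) holds for every interval, and $T$ is $3$-irreducible.

For $I=\{0,1,2,3\}$, however, $D=\{g_1,g_2\}$ and $E=\{h_1,h_2\}$ form a cover, and
$M[E,D]=\left(\begin{smallmatrix}2&2\\1&2\end{smallmatrix}\right)$ is nonsingular.
Thus $T$ is not $4$-irreducible.

Since the tetracode is MDS, every trellis for~$\CC$ with a trivial state space also has one of dimension at least~$2$.
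So $T$ is minimal.
In contrast to the situation of \cite[Thm.~IV.4]{GF12}, reducibility does not lead to a smaller trellis here.
\end{exa}

Condition~(b) involves a search over subsets.
This search is cheap for short intervals, and it cannot be replaced by a polynomial-time test in general unless $\mathrm{P}=\mathrm{NP}$.

\begin{theo}\label{T-Compl}
Fix~$\F$, and let regular trellises be given by bases of their constraint codes.
\begin{itemize}
\item[(i)] $I$-irreducibility can be decided in time $2^{4d}$ times a polynomial in the input size, where $d=\sum_{i\in I}\dim\A_i$.
\item[(ii)] Deciding $n$-irreducibility is coNP-complete, even if $\A_i=\F$ for all~$i$.
\end{itemize}
\end{theo}
\begin{IEEEproof}
(i) For an arc~$\alpha$ let $\CC(\alpha)=\{c\mid\sigma_c\subseteq\alpha\}$.
This space is spanned by the generators with span in~$\alpha$.
So a valid~$G$ is found by choosing, for each~$\alpha$, a basis of a complement of $\sum_{\alpha'\subsetneq\alpha}\CC(\alpha')$ in $\CC(\alpha)$.
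In the same way we find~$H$, and then check~(a) and compute~$M$.

Let $(D,E)$ violate~(b).
Each of its members occupies some block, as $M[E,D]$ has no zero row or column.
None occupies all interior blocks, by (a) and Lemma~\ref{L-Round}.
So each has a span that begins or ends in a section of~$I$.
By properness, the members of~$G$ that begin in section~$i$ have independent symbols~$g_i$, so there are at most $\dim\A_i$ of them.
The same holds for those that end there, and for~$H$.
This leaves at most $4d$ candidates.

(ii) A cover violating (a) or~(b) certifies reducibility.
For hardness we use the NP-complete problem Exact Cover~\cite{Ka72}: given a family of subsets of a nonempty set~$U$, is there a subfamily that partitions~$U$?
We may assume that the subsets are nonempty and cover~$U$.

\emph{Step 1.}
Let $V$ consist of a vertex~$*$ and all pairs $(x,S)$ with $S$ in the family and $x\in S$.
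Define three digraphs on~$V$.
The digraph~$Q_0$ has a loop at each vertex.
The digraph~$Q_1$ has a loop at~$*$ and, for each~$S$, a cycle through the pairs $(x,S)$.
For~$Q_2$, arrange the layer $\{*\}$ and the layers $\{(x,S)\mid S\ni x\}$, $x\in U$, in a ring, and draw all edges from each layer to the next.

Call a nonempty set of edges of $Q_0,Q_1,Q_2$ \emph{balanced} if each vertex has the same outdegree in its three parts, and also the same indegree.
Because of~$Q_0$, this amounts to a nonempty $W\subseteq V$ that can be partitioned into cycles in~$Q_1$ and also in~$Q_2$.
For~$Q_1$ this means that $W$ contains all or none of the pairs of each~$S$.
For~$Q_2$ it means that $W$ meets all layers equally often, hence exactly once.
So a balanced set exists if and only if an exact cover does.

\emph{Step 2.}
Write $V=\{1,\ldots,\nu\}$ and $\ell=2\nu$, and consider a circle $\Z_{3\ell}$ of \emph{sites}.
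To each edge $e=(v\to w)$ of~$Q_r$ assign four new coordinates, located at the sites
\[
 v+r\ell,\;\; v+(r{+}1)\ell,\;\; \nu+w+(r{+}1)\ell,\;\; \nu+w+(r{+}2)\ell .
\]
They divide the circle into four gaps.
The gap~$\gamma_e$ between the first two and the gap~$\eta_e$ between the last two have length~$\ell$, and the other two are shorter.
No site carries both an end point of some~$\gamma_e$ and an end point of some~$\eta_f$, because the residues modulo~$\ell$ differ.
Order all coordinates cyclically by site.
Within a site, put first those at which some~$\gamma_e$ ends or some~$\eta_e$ begins.
Each gap is now an arc of times.

Let $\CC$ be the direct sum of the repetition codes on these quadruples.
Let $T$ be the direct sum of their minimal conventional trellises, the one for~$e$ being cut inside~$\gamma_e$.
Then $T$ is regular.
The summand for~$e$ has one generator~$g_e$, with span $\Z_n\setminus\gamma_e$, and three dual generators, whose spans are the other three gaps.
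Let $h_e$ be the one with span~$\eta_e$.

\emph{Step 3.}
For $t=n$ all blocks are singletons.
Thus $(D,E)$ is a cover if and only if each time lies in at least as many spans from~$E$ as gaps~$\gamma_e$ with $g_e\in D$.
Summing over the $3\ell$ times between consecutive sites shows that $E$ consists of generators~$h_f$ only, and that the two counts agree at these times.
For $m=1$ this is impossible, so (a) holds.
Furthermore $M(h_f,g_e)\neq0$ if and only if $f=e$.
Hence $M[E,D]$ is nonsingular if and only if $D$ and~$E$ come from the same set of edges.

Fix such a set.
Only one of the two counts can change across a given site.
So they agree between sites if and only if neither changes across any site; note that their sums over these times are both~$m\ell$.
This says that as many of the chosen~$\gamma_e$ end at each site as begin there, and likewise for the~$\eta_e$.
In other words, the set is balanced.
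In that case the ordering within sites makes the $\gamma$-count at most, and the $\eta$-count at least, their common value at all other times, so that we have a cover.
By Theorem~\ref{T-Main}, $T$ is $n$-irreducible if and only if there is no exact cover.
\end{IEEEproof}

\section{General Normal Graphs}\label{S-Graphs}
Consider a linear normal realization~$R$ on a finite connected graph that has at least one edge and no loops~\cite{Fo01}.
Each edge~$f$ carries a state space~$\SSS_f$.
Each vertex~$v$ carries a symbol space and a constraint code on its symbol and its incident states.
Orient the edges.
The dual~$R^\circ$ is defined by replacing~\eqref{e-dual} with
\begin{equation}\label{e-cons}
 \sum_{f\text{ out of }v}\inner{s_f,\hs_f}=\sum_{f\text{ into }v}\inner{s_f,\hs_f}+\inner{a_v,b_v}.
\end{equation}
Regularity, liftings and the forms~$\beta_f$ are defined as before.
Lemma~\ref{L-Iso} holds with the same proof if $\Delta=0$ is read as $\beta'_f=\beta_f$ for all~$f$.

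An \emph{$e$-reduction} replaces $\SSS_e$ by a space of no larger dimension and changes the constraint codes at the two ends of the edge~$e$, while preserving the code.
A \emph{zero configuration off~$e$} is a family of states $(u_f)_{f\neq e}$ that, with all symbols zero, satisfies the constraints at all vertices other than the ends of~$e$.

\begin{theo}\label{T-Graph}
Let $R$ be regular and $\SSS_e\neq0$.
Then all $e$-reductions are isomorphic to~$R$ if and only if neither $R$ nor~$R^\circ$ has a nontrivial zero configuration off~$e$.
The same is true if only conservative $e$-reductions are considered.
\end{theo}
\begin{IEEEproof}
Suppose there are no such configurations.
Then a lifting for any $e$-reduction agrees with that for~$R$ on all edges $f\neq e$, so $\beta'_f=\beta_f$ there.
Applying~\eqref{e-cons} at one end of~$e$ gives $\beta'_e=\beta_e$, and the realizations are isomorphic.

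Conversely, let $u$ be a nontrivial zero configuration of~$R$ off~$e$, and let $0\neq\varphi\in\hat\SSS_e$.
Consider the invertible linear map that adds $\inner{s_e,\varphi}u_f$ to each state $s_f$, $f\neq e$.
Apply it to the constraint codes at the ends of~$e$.
The map then carries the trajectories of~$R$ bijectively to those of the new realization~$R'$.
So $R'$ is an $e$-reduction in which no dimension has changed, and we may take $s'_e=s_e$ and $s'_f(c)=s_f(c)+\inner{s_e(c),\varphi}u_f$ for $f\neq e$.

For $b\in\CC^\perp$, the numbers $\inner{u_f,\hs_f(b)}$, $f\neq e$, have equal inflow and outflow at all vertices other than the ends of~$e$, by~\eqref{e-cons}.
Hence there is a value $\lambda(b)$ on~$e$, linear in~$b$, that balances them at both ends as well.
Then $\hs'_f=\hs_f$ for $f\neq e$ and $\hs'_e(b)=\hs_e(b)+\lambda(b)\varphi$ complete a lifting for~$R'$.
For $f\neq e$ we get
\[
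 \beta'_f(c,b)-\beta_f(c,b)=\inner{s_e(c),\varphi}\inner{u_f,\hs_f(b)} .
\]
This form is nonzero wherever $u_f\neq0$, so $R'$ is not isomorphic to~$R$.
If the configuration belongs to~$R^\circ$, apply the same construction to~$R^\circ$ and dualize.
\end{IEEEproof}

\medskip
Regularity is again necessary for irreducibility at all edges.
Unused states or branches of $R$ or~$R^\circ$ can be deleted, and unobservable or uncontrollable realizations are reducible by \cite[Thm.~9]{FG13}.
So Theorem~\ref{T-Graph} characterizes the realizations without trivial state spaces that are irreducible at every edge.

\section{Summary}
For every linear code and every $2\leq t\leq n$, the $t$-irreducible trellises are the regular trellises that satisfy conditions (a) and~(b) of Theorem~\ref{T-Main}.
When a condition fails, a reduction can be written down explicitly.
Condition~(a) alone decides if $t\leq3$ or if one of $\CC,\CC^\perp$ has no nonzero word supported in the interval.
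When both have none, it becomes the criterion of Gluesing-Luerssen and Forney.

The case $t=n$ has a global meaning.
A state space can be padded with unused states, so $T$ is $n$-irreducible exactly when, up to isomorphism, no other trellis for its code has state dimensions at most those of~$T$.
Theorem~\ref{T-Main} thus identifies the minimal trellises that are determined by their state complexity profile.
By Example~\ref{E-Tetra}, not all minimal trellises are of this kind.

Two variants are not settled here: irreducibility under conservative reductions alone outside the range of Theorem~\ref{T-Short}, and reductions on general graphs at an edge with trivial state space.

\end{document}
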